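# The Measurement Cost of Covariate Adjustment: Optimal Adaptive Designs with Partial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adjustment removes the influence of observed confounders from a causal effect estimate. If there are $p$ confounders and each has a price, the experimenter must decide which of them to record on which unit. We solve this design problem, up to logarithmic factors, for Gaussian models with bounded condition number and no sparsity assumption. The result covers instrumental variable, back-door and front-door effects. Each target accuracy outside a sequence of thresholds determines an integer $k$, and it is attainable from $n$ units and $b$ single measurements exactly when $b^k\min(n,p)\gtrsim p^{2k}$. The lower bound holds for all adaptive designs, including those that return to earlier units. The cheapest design thus takes $p^{2-1/k}$ measurements, whereas complete samples take $p^{2-1/(k+1)}$. We derive the optimal budget for every enrolment price, compute $k$ explicitly for the standardized instrumental variable effect, and determine when a test for its sign has power.

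**Keywords:** Causal Effect Estimation · Experimental Design · Partial Measurements · Minimax Lower Bound

## 1 Introduction

A causal study pays for enrolling its units and for every variable recorded on them. Mareis [13] proposed to spend part of this budget on incomplete observations, and optimized the mix of two measurement patterns in a Gaussian instrumental variable (IV) model. Mareis and Drton [14] developed staged designs for front-door models. Both works minimize an asymptotic variance in fixed dimension, and both record the observed confounders on every unit. When confounders are numerous, however, they make up almost all of the measurements. We therefore ask how much partial measurements can save on the adjustment itself, with no restriction on the design or the estimator.

The closest results concern complete samples. Eldan [6] and Verzelen and Gassiat [19] proved limits on estimating a precision matrix entry and an explained variance from fewer samples than variables. Kong and Valiant [12] estimated explained variance through moments of the covariance matrix. For well-conditioned covariances, they showed that $p^{1-\Theta(1/\log(1/\varepsilon))}$ complete samples are necessary and sufficient for error $\varepsilon$. We take the moment approach from them, and our statement about complete samples is a refinement of theirs that serves as a baseline. Choosing which attributes to observe has been studied for prediction [5] and for variance reduction in randomized experiments [10].

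Our contribution is the optimal trade-off between units and measurements when samples may be incomplete. A screening design saves a power of $p$ over complete sampling. A matching lower bound shows that no adaptive strategy saves more. In particular, no design with $p^{2-\gamma}$ measurements, for fixed $\gamma>0$, is uniformly consistent.

Section 2 introduces the model. Section 3 states the trade-off, Section 4 turns it into optimal budgets, and Section 5 treats hypothesis tests. All proofs are in Appendix A.

## 2 Setup

Fix an integer $q$ and a number $\kappa>1$. Let $\mathcal C$ be a compact convex set of symmetric $q\times q$ matrices that has non-empty interior and is contained in $\{I\preceq C\preceq\kappa I\}$. Let $\tau:\mathcal C\to\mathbb R$ be continuous.

**Model 1.** The units are independent copies of $V=(X,W)\sim N(0,\Sigma)$, with $X\in\mathbb R^q$ and covariates $W\in\mathbb R^p$. The unknown covariance satisfies
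$$I\preceq\Sigma\preceq\kappa I,\qquad C(\Sigma):=\operatorname{Cov}(X\mid W)\in\mathcal C .$$
The effect of interest is $\tau(C(\Sigma))$.

The leading case is the IV model with observed confounders from [13]:
$$X_1=\beta_1^\top W+\epsilon_1,\qquad X_2=\lambda_{12}X_1+\beta_2^\top W+\epsilon_2,\qquad X_3=\lambda_{23}X_2+\beta_3^\top W+\epsilon_3 .$$
Here $W$, $\epsilon_1$ and $(\epsilon_2,\epsilon_3)$ are independent. Every positive definite $C$ with $C_{12}\neq0$ arises in this way. We consider two targets:

- The causal effect is $\lambda_{23}=C_{13}/C_{12}$, on $\mathcal C=\{I\preceq C\preceq \kappa I,\ C_{12}\ge s_0\}$ with $0<s_0<(\kappa-1)/2$.
- The *standardized effect* is $\rho=C_{13}/\sqrt{C_{11}C_{33}}$, on $\mathcal C=\{I\preceq C\preceq\kappa I,\ C_{12}\ge0\}$. If $C_{12}>0$, it equals $\lambda_{12}\lambda_{23}\sqrt{C_{11}/C_{33}}$ and has the sign of $\lambda_{23}$.

The back-door effect $C_{12}/C_{11}$ with $q=2$ and the three-variable front-door effect also fit Model 1.

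A *measurement* reveals one coordinate of one unit. An *$(n,b)$-design* makes at most $b$ measurements on at most $n$ units and then reports an estimate $\hat\tau$. It may be randomized, it may choose each measurement in light of all earlier values, and it may return to any unit. Without loss of generality $b\le n(p+q)$, and equality corresponds to complete samples. All limits are taken as $p\to\infty$, with $n$ and $b$ depending on $p$.

Call two covariance matrices *$k$-equivalent* if they have the same *moments*
$$M_j(\Sigma)=(\Sigma^j)_{XX},\qquad j=1,\dots,k .$$
The uncertainty about the effect that remains when these moments are known is
$$r_k=\tfrac12\sup\big|\tau(C(\Sigma_0))-\tau(C(\Sigma_1))\big| .$$
The supremum runs over all $k$-equivalent pairs in Model 1, with any number of covariates. The sequence $r_1\ge r_2\ge\cdots$ does not depend on $p$. Since $M_1=\operatorname{Var}(X)$, any error above $r_1$ can be reached without measuring $W$.

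## 3 Trading Units against Measurements

**Theorem 1.** For every $k\ge1$ there is a constant $A$ such that the following holds in Model 1.

(a) Let $\varepsilon>r_{k+1}$ and
$$b^k\min(n,p)\ge p^{2k}(\log p)^{A}.\tag{1}$$
Then an $(n,b)$-design with $O(\log p)$ batches satisfies $\inf_\Sigma P_\Sigma(|\hat\tau-\tau|\le\varepsilon)\to1$.

(b) Let $\varepsilon<r_k$ and
$$b^k\min(n,p)\le p^{2k}(\log p)^{-A}.\tag{2}$$
Then every $(n,b)$-design satisfies $\inf_\Sigma P_\Sigma(|\hat\tau-\tau|\le\varepsilon)\le\frac12+o(1)$.

The two parts match whenever $r_{k+1}<\varepsilon<r_k$. Ignoring logarithms, complete sampling then needs $p^{1-1/(k+1)}$ units and $p^{2-1/(k+1)}$ measurements. Enrolling more units and recording less on each lowers the number of measurements, until it reaches $p^{2-1/k}$ at $n=p$. Further units do not help.

The design in (a) multiplies a vector by $\Sigma$ repeatedly. Each multiplication screens the covariates, keeps those with large coefficients, and thins the others at random. The resulting vector is unbiased and sparse, so the next multiplication needs few variables per unit. A similar repeated sparsification is used for known matrices in [4].

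For (b), we hide a rank-one perturbation at the end of a chain of Gaussian matrices. Lemma 3 shows that adaptivity gains only a polylogarithmic factor per degree in the expansion of the likelihood ratio. It is a weighted Gaussian version of the Fourier growth bounds for decision trees [17, 16], and its martingale induction is in the spirit of [7]. Those bounds lead to similar exponents in quantum query complexity [1, 16]. We then pass from the low-order terms to the whole likelihood ratio by analytic continuation, an idea familiar from [2].

The thresholds $r_k$ can be computed. Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\delta_k=1\Big/T_{k+1}\Big(\frac{\kappa+1}{\kappa-1}\Big)\asymp\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k .$$

**Theorem 2.** (a) For the standardized effect, $r_k=\delta_k$.

(b) If $\tau$ is continuously differentiable near $\mathcal C$ and not constant on $\mathcal C$, then $r_k/\delta_k$ lies between two positive constants that do not depend on $k$.

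Part (b) applies to $\lambda_{23}$ and to the back-door and front-door effects.

## 4 Spending a Fixed Budget

Let a measurement cost $1$, and let enrolling a unit cost $c\ge1$. The price $c$ may grow with $p$. We seek the smallest budget with which error $\varepsilon$ is attained with probability at least $2/3$ throughout Model 1.

**Corollary 1.** Let $r_{k+1}<\varepsilon<r_k$. Up to logarithmic factors, the smallest budget and an optimal allocation are as follows.

| Enrolment price | Smallest budget | Average measurements per unit |
|---|---|---|
| $c\le p^{1-1/k}$ | $p^{2-1/k}$ | $p^{1-1/k}$ |
| $p^{1-1/k}\le c\le p$ | $(c\,p^{2k})^{1/(k+1)}$ | $c$ |
| $c\ge p$ | $c\,p^{1-1/(k+1)}$ | $p$ |

With complete samples only, the smallest budget is $(c+p)\,p^{1-1/(k+1)}$.

Partial measurements thus save a power of $p$ exactly when enrolment is cheaper than a complete record by a power of $p$.

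**Example 1.** Take the standardized effect with $\kappa=9$ and $c=1$. Then $\delta_1,\dots,\delta_4$ equal $8/17$, $16/65$, $32/257$ and $64/1025$. Up to logarithms, the budgets are:

| Error $\varepsilon$ | Optimal design | Complete samples |
|---|---|---|
| $0.3$ | $p$ | $p^{3/2}$ |
| $0.2$ | $p^{3/2}$ | $p^{5/3}$ |
| $0.1$ | $p^{5/3}$ | $p^{7/4}$ |

In the first row, the whole study costs as much as polylogarithmically many complete records.

**Corollary 2.** Let $\tau$ be as in Theorem 2(b) and let $c=1$. As $\varepsilon\to0$ outside the thresholds $r_k$, the exponent of $p$ in the smallest budget is
$$2-(1+o(1))\,\frac{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}{\log(1/\varepsilon)} .$$
For fixed $\gamma>0$, no design with $O(p^{2-\gamma})$ measurements is uniformly consistent.

## 5 Significance Level and Power

A study is often planned to establish the direction of an effect. The same trade-off decides whether this is possible.

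**Corollary 3.** Consider the IV model with $C_{12}>0$, and let $\delta_{k+1}<\varepsilon<\delta_k$. Test $H_0:\rho\le-\varepsilon$ against $H_A:\rho\ge\varepsilon$.

(a) Under (1), some design has level tending to $0$ and worst-case power tending to $1$.

(b) Under (2), every design with level $\alpha$ has worst-case power at most $\alpha+o(1)$.

Part (b) also holds for the larger null hypothesis $\lambda_{23}\le0$ used in [13]. With many dense confounders, a power calculation based on fixed-dimensional asymptotic variances can therefore miss the dominant cost.

## 6 Conclusion

Partial measurements lower the cost of covariate adjustment from $p^{2-1/(k+1)}$ to $p^{2-1/k}$, and adaptive designs cannot improve this exponent. The results are worst-case statements for fixed accuracy and growing $p$. We have not optimized the logarithmic factors or treated the boundary cases $\varepsilon=r_k$. The lower bound uses dense covariance matrices and the interior of $\mathcal C$, so sparsity or overidentifying restrictions may permit cheaper designs.

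## References

1. Bansal, N., Sinha, M.: $k$-Forrelation optimally separates quantum and classical query complexity. STOC (2021)
2. Barvinok, A.: Combinatorics and Complexity of Partition Functions. Springer (2016)
3. Bauer, F.L., Householder, A.S.: Some inequalities involving the Euclidean condition of a matrix. Numer. Math. 2 (1960)
4. Bravyi, S., Gosset, D., Grier, D., Schaeffer, L.: Classical algorithms for Forrelation. arXiv:2102.06963
5. Cesa-Bianchi, N., Shalev-Shwartz, S., Shamir, O.: Efficient learning with partially observed attributes. J. Mach. Learn. Res. 12 (2011)
6. Eldan, R.: An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669
7. Girish, U., Tal, A., Wu, K.: Fourier growth of parity decision trees. CCC (2021)
8. Golub, G.H., Meurant, G.: Matrices, Moments and Quadrature with Applications. Princeton University Press (2010)
9. Hitczenko, P.: Best constants in martingale version of Rosenthal's inequality. Ann. Probab. 18 (1990)
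10. Husar, K., Volfovsky, A.: DARTS: Targeting prognostic covariates in budget-constrained sequential experiments. arXiv:2605.06608
11. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
12. Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. arXiv:1805.01626
13. Mareis, L.: Optimizing experimental design for causal effect estimation with partial measurements. arXiv:2606.26818
14. Mareis, L., Drton, M.: Cost-aware optimized front-door experimental design. arXiv:2603.22024
15. Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18 (2013)
16. Sherstov, A.A., Storozhenko, A.A., Wu, P.: An optimal separation of randomized and quantum query complexity. STOC (2021)
17. Tal, A.: Towards optimal separations between quantum and randomized query complexities. FOCS (2020)
18. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027
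19. Verzelen, N., Gassiat, E.: Adaptive estimation of high-dimensional signal-to-noise ratios. arXiv:1602.08006

## Appendix A: Proofs and Derivations

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_m$ for the Euclidean, operator, Frobenius and $L^m$ norms. The pairings $x\cdot y$ and $\langle Y,Y'\rangle=\sum Y_{ij}Y'_{ij}$ are bilinear, also for complex arguments. Constants in $O(\cdot)$ do not depend on $p$, $n$, $b$ or the design. The matrix $E$ embeds $\mathbb R^q$ as the $X$-coordinates, so that $C(\Sigma)^{-1}=E^\top\Sigma^{-1}E$.

Besides Bernstein's inequality, we use four standard facts. In the last three, $m\ge2$.

- **(F1)** For $d\ge d'$, the singular values of a standard Gaussian $d\times d'$ matrix lie within $\sqrt{d'}+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [18].
- **(F2)** For a real standard Gaussian vector $y$ and a complex matrix $Y$, $\|y^\top Yy-\operatorname{tr}Y\|_m=O(\sqrt m\|Y\|_F+m\|Y\|)$ [15].
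- **(F3)** The normalized Hermite polynomial of degree $a$ satisfies $\|h_a\|_m\le m^{a/2}$ [11].
- **(F4)** For martingale differences $\Delta_t$, the maximum absolute partial sum has $L^m$ norm at most
$$O(m)\Big(\big\|\big(\textstyle\sum_t\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\big)^{1/2}\big\|_m+\|\max_t|\Delta_t|\|_m\Big)\quad\text{[9]}.$$

### A.1 Proof of Theorem 1(a)

**Lemma 1.** Let $1\le s\le N\le p$ be integers and $v\in\mathbb R^{p+q}$. Using $O(N\log p)$ new units in $O(\log p)$ batches, one can produce a vector $v^+$ with
$$\mathbb Ev^+=\Sigma v,\qquad\operatorname{Cov}(v^+)\preceq O(|v|^2/s)\,I,\qquad\mathbb E|\operatorname{supp}v^+|=O\Big(\frac{sp\log p}{N}\Big).$$
The expected number of measurements is $O(N|\operatorname{supp}v|\log p+sp\log^2p)$.

*Proof.* Assume $v\ne0$ and let $x=\Sigma v$. Measuring $\operatorname{supp}v\cup\{i\}$ on a unit gives $V_i(v^\top V)$. This variable has mean $x_i$ and sub-exponential norm $O(|v|)$.

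Put $j_*=\lceil\log_2(N/s)\rceil$ and $\theta_j=|v|/\sqrt{2^js}$. Initially all coordinates are active and have weight $1$. In round $j=0,\dots,j_*-1$, do the following.

1. Estimate $x_i$ for all active $i$ from $O(2^js\log p)$ new units. By Bernstein's inequality, we can arrange that each estimate *fails*, meaning that its error exceeds $\theta_j$, with probability at most $p^{-2}$.
2. If the estimate has modulus at least $2\theta_j$, retire $i$ with its current weight $2^j$.
3. Otherwise toss a fair coin for $i$. It either stays active with doubled weight, or is dropped with weight $0$.

Let $\omega_i$ be the final weight. On $N$ further units, compute the sample mean $\hat x_i$ of $V_i(v^\top V)$ for every $i$ with $\omega_i\ne0$. Set $v_i^+=\omega_i\hat x_i$.

The weight increments are centred and uncorrelated. Hence $\mathbb E\omega_i=1$, the $\omega_i$ are uncorrelated, and $\mathbb E\omega_i^2\le2^{j_*}\le2N/s$. A coordinate is active in round $j$ with probability at most $2^{-j}$. If $|x_i|>3\theta_j$, it receives a coin toss in that round only after a failure. Therefore
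$$x_i^2\operatorname{Var}\omega_i\le x_i^2\sum_{j:\,|x_i|\le3\theta_j}2^j+x_i^2\,2^{j_*}p^{-2}=O(|v|^2/s).$$
The covariance of $V(v^\top V)$ is $(v^\top\Sigma v)\Sigma+xx^\top\preceq2\kappa^2|v|^2I$. For a unit vector $y$ we obtain
$$\operatorname{Var}(y^\top v^+)\le\sum_iy_i^2\Big(x_i^2\operatorname{Var}\omega_i+\frac{2\kappa^2|v|^2}{N}\mathbb E\omega_i^2\Big)=O(|v|^2/s).$$

Retiring in round $j$ requires a failure or $|x_i|\ge\theta_j$. At most $\kappa^22^js$ coordinates satisfy the latter. In expectation, $O(s)$ coordinates therefore retire per round, and $O(sp/N)$ stay active to the end. This bounds the support. Finally, round $j$ measures in expectation at most $|\operatorname{supp}v|+2^{-j}(p+q)$ variables per unit. Summing over the rounds and the last batch gives the cost. ∎

*Estimating the moments.* Let $v_0$ be a column of $E$, and put $v_j=v_{j-1}^+$ for $j\le k$. Then $E^\top v_j$ is unbiased for the corresponding column of $M_j$. Estimate that column of $M_{k+1}$ by the mean of $X(v_k^\top V)$ on $N$ new units.

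Lemma 1 gives $\mathbb E|v_j|^2=O((p/s)^j)$. The errors introduced in different steps are martingale differences, and they are propagated by bounded powers of $\Sigma$. Every estimated entry thus has variance
$$O\Big(\frac{(p/s)^{k-1}}s+\frac{(p/s)^k}N\Big)=O\Big(\frac{p^k}{s^kN}\Big).$$
All columns together use $O(N\log p)$ units and, in expectation, $O(sp\log^2p)$ measurements.

Choose $N=\lfloor\min(n,p)/\log^3p\rfloor$ and $s=\min(N,\lfloor b/(p\log^3p)\rfloor)$. If $A>3k+3$, then (1) and $b\le n(p+q)$ imply $s\ge1$ and $p^k/(s^kN)\to0$. We abort if the measurements would exceed $b$. By Markov's inequality this has probability $o(1)$.

*From the moments to the effect.* Let $\mathcal K$ be the set of tuples $(M_1,\dots,M_{k+1},C)$ arising in Model 1 for some $p$. Compressing $\Sigma$ to the column span of the matrices $\Sigma^jE$, $-1\le j\le k+1$, preserves the tuple and the spectral bounds. Every tuple therefore arises in bounded dimension, and $\mathcal K$ is compact.

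Since $\varepsilon>r_{k+1}$, compactness gives an $\eta>0$ such that two tuples whose moments are within $2\eta$ have effects within $2\varepsilon$. Report the midpoint of the range of $\tau$ over all tuples whose moments are within $\eta$ of the estimates. With probability tending to one uniformly, the true tuple is among them. ∎

### A.2 A Perturbation That Adaptive Queries Cannot Detect

Assume (2). Together with $b\le n(p+q)$, it implies $b=O(p^{2-1/(k+1)})$. Put
$$D=\lfloor p/(\log p)^{A_1}\rfloor,\qquad n_0=\lfloor D/\log^3p\rfloor .$$
In this subsection, $\lesssim$ hides a constant and a power of $\log p$ whose exponent depends only on $k$. We will choose first $A_1\ge2$ and then $A$ large compared with these exponents.

Let $d_1,\dots,d_{k+1}\le p$ be integers of order $p$. Let $G_j\in\mathbb R^{d_j\times d_{j-1}}$, $2\le j\le k+1$, and $g\in\mathbb R^{d_{k+1}}$ be independent and standard Gaussian. Define
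$$v_1=e_1,\qquad v_j=G_jv_{j-1}/\sqrt{d_j}.$$
For real $\zeta$, the hidden array is
$$G(\zeta)=(G_2,\dots,G_k,\ G_{k+1}+\zeta gv_k^\top).$$

For even $j$, a *site* of layer $j$ consists of one row of the $j$th matrix and the column with the same index of the $(j+1)$th matrix, if there is one. The sites partition the array. Write $\gamma_i$ for the vector of entries at site $i$.

There is a fixed list of at most $p^4$ queries. A query $e$ belongs to one site $i$ and returns $z_e\cdot\gamma_i+\xi_e$. The vector $z_e$ is known, and the $\xi_e$ are independent $N(0,1)$ variables. We assume the following for a constant $K_0$.

**(Z)** Every set $\mathcal T$ of at most $n_0$ queries at one site satisfies $\|\sum_{e\in\mathcal T}z_ez_e^\top\|\le K_0$. In layer 2, the entry of $z_e$ that multiplies the first column of the matrix with index 2 has modulus at most $K_0\log p/\sqrt p$.

**Proposition 1.** Fix $\zeta_0>0$. Consider adaptive tests that make at most $b$ queries, and at most $qn$ at each site. Their acceptance probabilities at $\zeta=0$ and $\zeta=\zeta_0$ differ by $o(1)$, uniformly over the tests and the lists satisfying (Z).

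We may assume that no query is repeated. Answers at one site are correlated, and the first lemma removes this correlation.

**Lemma 2.** Suppose that the $\gamma_i\sim N(\mu_i,I)$ are independent. Let $y\sim N(L\mu,I)$ consist of independent blocks $y_e\sim N(z_e\cdot\mu_i,1)$, one for each query $e$ with site $i$, and $y_i\sim N(\mu_i,I)$, one for each site. Every test can be simulated exactly from $y$ without knowing $\mu$. At each site, the simulator reads $y_e$ for the first $n_0$ queries, and it reads $y_i$ only if there is a further query.

*Proof.* Draw private standard Gaussian vectors $N_i$. Answer the first $n_0$ queries at site $i$ by $x_e=y_e+z_e\cdot N_i$. This is the original experiment with $\gamma_i=\mu_i+N_i$.

The likelihood of an adaptive transcript factorizes over the sites. Given the transcript, the $\gamma_i$ are thus independent, with laws
$$N\Big(Y_i\big(\mu_i+\textstyle\sum_ez_ex_e\big),\,Y_i\Big),\qquad Y_i=\big(I+\textstyle\sum_ez_ez_e^\top\big)^{-1}.$$
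The sums run over the past queries at $i$. When site $i$ receives query number $n_0+1$, read $y_i$ and replace $\gamma_i$ by
$$Y_i\big(y_i+\textstyle\sum_ez_ex_e\big)+N(0,\,Y_i-Y_i^2).$$
This is a fresh draw from the same conditional law, so the joint law of the transcript and the sites is unchanged. The simulator now knows $\gamma_i$ and answers later queries at $i$ itself. ∎

Call a site *heavy* if $y_i$ is read. Its *load* $n_i$ is $p$ if it is heavy, and its number of queries otherwise. If $S$ is the set of coordinates read and $L_S$ consists of the corresponding rows of $L$, then $R=L_S^\top L_S$ is block diagonal with blocks
$$R_i=\sum_{e\text{ read at }i}z_ez_e^\top+\mathbf 1_{\{i\text{ heavy}\}}I .$$
Put $\varphi=b/(n_0p)$ and $\bar n=q(p/n_0)\min(n,p)$. By (Z), every possible $S$ satisfies
$$\|R_i\|\lesssim1,\quad\operatorname{tr}R_i\lesssim n_i,\quad (R_i)_{11}\lesssim \frac{n_i}p\ \text{ in layer 2},\quad\sum_in_i\le\varphi p^2,\quad n_i\le\min(\bar n,p).\tag{3}$$

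**Lemma 3.** Let $y\in\mathbb R^\ell$ be standard Gaussian, with $\ell\ge8$. A randomized procedure reads coordinates adaptively and outputs $\psi\in[0,1]$. Suppose that the set of coordinates read always belongs to a family $\mathcal S$. Then every centred polynomial with orthonormal Hermite expansion $f=\sum_\alpha f_\alpha h_\alpha$ satisfies
$$|\mathbb E\psi f|^2\le\max_{S\in\mathcal S}\sum_{\operatorname{supp}\alpha\subseteq S}K^{|\alpha|}f_\alpha^2,\qquad K=O(\log^3\ell),$$
where the constant is absolute.

*Proof.* Condition on the private randomness. Let $i_t$ be the $t$th coordinate read and $S_t=\{i_1,\dots,i_t\}$. Put
$$f_{[t]}=\sum_{\operatorname{supp}\alpha\subseteq S_t}f_\alpha h_\alpha(y),\qquad\sigma_t(f)=\sum_{\operatorname{supp}\alpha\subseteq S_t}f_\alpha^2 .$$
Then $f_{[t]}$ is the conditional expectation of $f$ after $t$ steps, and $\sigma_t(f)$ is predictable and non-decreasing. Let $u=\log\ell$. We claim that there is $K_1=O(u^3)$ such that, for every $f$ of pure Hermite degree $d$ and every $\theta>0$,
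$$\Big\|\max_{t:\,\sigma_t(f)\le\theta}|f_{[t]}|\Big\|_u\le K_1^{d/2}\sqrt\theta .\tag{4}$$
An empty maximum is zero. The case $d=0$ is clear, and we use induction.

Let $f^{i,a}$ be the coefficient of $h_a(y_i)$ in $f$. It has pure degree $d-a$, and
$$f_{[t]}-f_{[t-1]}=\sum_{a\ge1}h_a(y_{i_t})f^{i_t,a}_{[t-1]},\qquad\sigma_t(f)-\sigma_{t-1}(f)=\sum_{a\ge1}\sigma_{t-1}(f^{i_t,a}).$$
With $\theta_r=2^{-r}\theta$ for $0\le r\le\lceil\log_2\ell\rceil$, define
$$U_a=\max_{i,r}\ \max_{t:\,\sigma_t(f^{i,a})\le\theta_r}|f^{i,a}_{[t]}|\big/\sqrt{\theta_r}.$$
There are at most $\ell^2$ pairs $(i,r)$, so the induction hypothesis gives $\|U_a\|_u\le e^2K_1^{(d-a)/2}$.

Let $c_{t,a}=\mathbf 1_{\{\sigma_t(f)\le\theta\}}f^{i_t,a}_{[t-1]}$. Using the smallest $\theta_r$ that is at least $\sigma_{t-1}(f^{i_t,a})$, we get
$$\sum_tc_{t,a}^2\le U_a^2\sum_{t:\,\sigma_t(f)\le\theta}\big(2\sigma_{t-1}(f^{i_t,a})+\theta/\ell\big)\le3\theta U_a^2 .$$
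Given the past, $y_{i_t}$ is standard normal. Apply (F4) to the differences $c_{t,a}h_a(y_{i_t})$. By (F3), their maximum has $L^u$ norm at most $u^{a/2}(\mathbb E\sum_t|c_{t,a}|^u)^{1/u}\le u^{a/2}\sqrt{3\theta}\,\|U_a\|_u$. The left side of (4) is therefore at most
$$O(u)\sqrt\theta\sum_{a=1}^du^{a/2}K_1^{(d-a)/2}.$$
This proves (4) when $K_1$ is a large multiple of $u^3$.

For general $f$, apply (4) to each component of degree $d\ge1$, with $\theta$ equal to its largest squared norm on a set in $\mathcal S$. Take $K=4K_1$ and sum over $d$, using $\sum_{d\ge1}2^{-d}=1$. ∎

*Proof of Proposition 1.* Write $G=G(0)$, and let $\psi(G)$ be the acceptance probability given the array. Define polynomials $H_m$ in $(G,g)$ by
$$\mathcal Z(\zeta)=\exp\big(\zeta g^\top G_{k+1}v_k-\tfrac12\zeta^2(g\cdot g)(v_k\cdot v_k)\big)=\sum_{m\ge0}\zeta^mH_m .$$
The acceptance probability at $\zeta$ is $\mathbb E[\psi(G)\mathcal Z(\zeta)]$. Steps 1 and 2 show that
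$$|\mathbb E\,\psi H_m|\le(\log p)^{-m},\qquad1\le m\le D.\tag{5}$$

**Step 1: Removing adaptivity.** Expand the centred polynomial $f=\mathbb E[H_m\mid G]$ in Wick powers, $f=\sum_{d\ge1}\langle F_d,:\!G^{\otimes d}\!:\rangle$, with symmetric tensors $F_d$. Let $\Phi(\mu)=\mathbb E\psi(G+\mu)$. Let $\Psi(\nu)$ be the acceptance probability of the simulator on input $N(\nu,I)$. Lemma 2 gives $\Phi(\mu)=\Psi(L\mu)$, so
$$\mathbb E\psi f=\sum_d\langle F_d,\nabla^d\Phi(0)\rangle=\sum_d\langle L^{\otimes d}F_d,\nabla^d\Psi(0)\rangle .$$
The right side is the expected product of the simulator's output and the polynomial $\sum_d\langle L^{\otimes d}F_d,:\!y^{\otimes d}\!:\rangle$ under $y\sim N(0,I)$. By Lemma 3,
$$|\mathbb E\psi H_m|^2\le\max_SQ(KL_S^\top L_S),\qquad Q(R)=\sum_dd!\,\langle F_d,R^{\otimes d}F_d\rangle .$$

The function $Q$ is increasing on positive semidefinite matrices. Each site meets at most two of the $G_j$. We may therefore enlarge $KL_S^\top L_S$ by deleting the entries that couple different $G_j$ and doubling the rest. Call the result $R$, and let $R_i^{(j)}$ be its block for site $i$ and matrix $G_j$. The bounds (3) still hold.

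Take independent real standard Gaussian arrays $N_0,N_1,N_2$ and set
$$G'=R^{1/2}N_0+(I-R)^{1/2}N_1,\qquad G''=R^{1/2}N_0+(I-R)^{1/2}N_2 .$$
Here $(I-R)^{1/2}$ is a complex symmetric square root with the same block structure as $R$. The pairs $(G_j',G_j'')$ are independent over $j$. For all complex $\mu,\nu$,
$$\mathbb E\big[e^{\mu\cdot G'-\mu\cdot\mu/2}\,e^{\nu\cdot G''-\nu\cdot\nu/2}\big]=e^{\mu\cdot R\nu}.\tag{6}$$
Comparing coefficients gives $Q(R)=\mathbb Ef(G')f(G'')$.

Let $g',g''$ be independent copies of $g$, and compute $v_j',v_j''$ from $G',G''$. Applying (6) to the last matrix alone yields
$$Q(R)=\mathbb E\,H_m(G',g')H_m(G'',g'')=\frac{\mathbb E\,\Pi^m}{m!},\qquad\Pi=(g'v_k'^\top)\cdot R^{(k+1)}(g''v_k''^\top).\tag{7}$$

**Step 2: Moments of $\Pi$.** Put $\Theta_j=v_j'v_j''^\top$ and $\mathcal L_j(Y)=\mathbb E[G_j'YG_j''^\top]/d_j$. Explicitly,
$$\mathcal L_j(Y)=\frac1{d_j}\operatorname{diag}\big(\langle R_i^{(j)},Y\rangle\big)\ \ (j\text{ even}),\qquad\mathcal L_j(Y)=\frac1{d_j}\sum_iY_{ii}R_i^{(j)}\ \ (j\text{ odd}).$$
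Then $\Pi=d_{k+1}\,g'^\top\mathcal L_{k+1}(\Theta_k)g''$. Split $\Pi=\Pi_1+\Pi_2$ according to $\Theta_k=\bar\Theta_k+(\Theta_k-\bar\Theta_k)$, where $\bar\Theta_j=\mathbb E\Theta_j$.

*The mean part.* We have $\bar\Theta_1=e_1e_1^\top$ and $\bar\Theta_j=\mathcal L_j(\bar\Theta_{j-1})\succeq0$. The matrices with even index are diagonal. Induction with (3) gives, for $h\ge1$,
$$(\bar\Theta_{2h})_{ii}\lesssim\varphi^{h-1}n_i/p^2,\qquad\|\bar\Theta_{2h+1}\|\lesssim\varphi^h/p,\qquad\operatorname{tr}\bar\Theta_{2h+1}\lesssim\varphi^h\bar n/p .$$
For either parity of $k$, it follows that $p^2\|\bar\Theta_{k+1}\|_F^2\lesssim\varphi^k\bar n$. By (F2), for $m\ge2$,
$$\|\Pi_1\|_m\lesssim m\sqrt{\varphi^k\bar n}.\tag{8}$$

*The centred part.* We claim that for every complex matrix $Y$ and $2\le m\le p$,
$$\|\langle Y,\Theta_j-\bar\Theta_j\rangle\|_m\lesssim(\sqrt m\|Y\|_F+m\|Y\|)/p .\tag{9}$$
The real and imaginary parts of $G_j'$ are centred Gaussian with covariance $\lesssim I$. Comparison with an i.i.d. matrix through Jensen's inequality, together with (F1), shows that $\|G_j'\|/\sqrt{d_j}$ has $L^{2p}$ norm $\lesssim1$. The same then holds for $|v_j'|$, and for the doubly primed versions. It also follows that the adjoint $\mathcal L_j^*(Y)=\mathbb E[G_j'^\top YG_j'']/d_j$ increases operator and Frobenius norms by factors $\lesssim1$.

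Now use induction on $j$, starting from the deterministic $\Theta_1$, and write
$$\langle Y,\Theta_j-\bar\Theta_j\rangle=\langle Y,\Theta_j-\mathcal L_j\Theta_{j-1}\rangle+\langle\mathcal L_j^*Y,\Theta_{j-1}-\bar\Theta_{j-1}\rangle .$$
The induction hypothesis bounds the second term. Given the earlier matrices, $v_j'$ and $v_j''$ are linear images of one real standard Gaussian vector, under maps of norm $\lesssim|v_{j-1}'|/\sqrt p$ and $\lesssim|v_{j-1}''|/\sqrt p$. Thus (F2) bounds the first term, which proves (9).

By (F2), the centred matrix $g'g''^\top/p$ also satisfies (9). We can write
$$\Pi_2=p\sum_iU_{ii}\,x_i,\qquad x_i=\langle R_i^{(k+1)},\tilde U\rangle,$$
where $U$ and $\tilde U$ are the independent matrices $g'g''^\top/p$ and $\Theta_k-\bar\Theta_k$, in an order that depends on the parity of $k$.

Let $2\le m\le p/2$. From (9) and $\|R_i^{(k+1)}\|_F^2\lesssim n_i$ we get $\|x_i\|_m\lesssim(\sqrt{mn_i}+m)/p$. Summing squares, and using the exponent $m+\log p$ for the maximum, gives
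$$\big\||x|\big\|_m\lesssim\sqrt{m\varphi}+m/\sqrt p,\qquad\big\|\max_i|x_i|\big\|_m\lesssim\sqrt{m/p}.$$
Condition on $\tilde U$ and apply (9) to $U$ with $Y=\operatorname{diag}(x)$. Together with (8), this yields
$$\|\Pi\|_m\lesssim m\big(\sqrt{\varphi^k\bar n}+\sqrt\varphi+\sqrt{m/p}\big).$$

The number $\varphi$ is polynomially small in $p$, and (2) gives $\varphi^k\bar n\le q(p/n_0)^{k+1}(\log p)^{-A}$. Choosing $A_1$ and then $A$ large, we obtain $\|\Pi\|_m\le m/(2e\log^2p)$ for $2\le m\le D$. Now (7) and $m!\ge(m/e)^m$ prove (5). For $m=1$, use $\|\Pi\|_1\le\|\Pi\|_2$.

**Step 3: A bound for complex $\zeta$.** The event $\Omega=\{|g|^2\le2p,\ |v_k|\le2\}$ fails with probability at most $e^{-c_0p}$ for some constant $c_0>0$. The function
$$\pi(\zeta)=\mathbb E[\mathbf 1_\Omega\,\psi(G)\mathcal Z(\zeta)]$$
is entire. For real $\zeta$, it is within $e^{-c_0p}$ of the acceptance probability. We show that there is a constant $c_1>0$ with
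$$|\pi(\zeta)|\le e^{o(D)}\qquad\text{for }|\operatorname{Im}\zeta|\le c_1 .\tag{10}$$

Condition on $g,G_2,\dots,G_k$ and subtract the known contributions from the answers. Apply Lemma 2 to the last matrix alone, whose mean is $\zeta\mu$ with $\mu=gv_k^\top$. We keep the symbols $L$ and $z_e$ for the restricted objects. The conditional acceptance probability is the expectation, under $y\sim N(0,I)$, of the simulator's output times
$$\exp\big(\zeta\,y_S\cdot L_S\mu-\tfrac12\zeta^2|L_S\mu|^2\big).$$
This identity extends analytically to complex $\zeta$. The modulus of the displayed factor is the likelihood ratio at $\operatorname{Re}\zeta$ times $\exp(\frac12(\operatorname{Im}\zeta)^2|L_S\mu|^2)$. Hence
$$|\pi(\zeta)|\le\mathbb E\Big[\mathbf 1_\Omega\exp\Big(\tfrac12c_1^2\max_S|L_S\mu|^2\Big)\Big].$$

Of the unit vectors $g/|g|$ and $v_k/|v_k|$, let $x$ be the one indexed by sites, and let $w$ be the other. On $\Omega$,
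$$|L_S\mu|^2\le8p\Big(\max_{|\mathcal I|\le b/n_0}\sum_{i\in\mathcal I}x_i^2+\max_{\mathcal T}\sum_{e\in\mathcal T}(z_e\cdot w)^2\Big),$$
where $\mathcal T$ ranges over the sets in (Z).

The vector $x$ is uniform on its sphere, and so is $w$ if $k\ge2$. If $k=1$, then $w=e_1$, and the second maximum is $O(n_0\log^2p/p)$ by (Z). In general, the sum over $\mathcal T$ is at most $K_0|Pw|^2$, where $P$ is the orthogonal projection onto the span of these $z_e$.

For a uniform unit vector $w\in\mathbb R^d$ and an orthogonal projection $P$ of rank $r$, we have $\mathbb E\exp(d|Pw|^2/4)\le2^{r/2}$. This follows from the $\chi^2$ moment generating function by applying Jensen's inequality to the squared length of a Gaussian vector. Take $c_1$ small, use Cauchy–Schwarz, and bound each maximum of exponentials by their sum. We obtain
$$\log|\pi(\zeta)|\le O\big((n_0+b/n_0)\log^2p\big)=o(D),$$
which is (10).

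**Step 4: Continuation.** For $m\le p$ we have $\|H_m\|_2^2=\mathbb E(|g||v_k|)^{2m}/m!\le O(p)^m$. By (5) and Cauchy–Schwarz, the $m$th Taylor coefficient of $\pi$ therefore has modulus at most
$$(\log p)^{-m}+e^{-c_0p/2}O(p)^{m/2},\qquad1\le m\le D .$$
Since $D\log p=o(p)$, the Taylor polynomial $\pi_D$ of degree $D$ equals $\pi(0)+o(1)$ uniformly on bounded sets.

Map the rectangle $\{|\operatorname{Re}\zeta|<\zeta_0+1,\ |\operatorname{Im}\zeta|<c_1\}$ conformally onto the unit disc, fixing $0$. The image of $\zeta_0$ has a fixed modulus $\varrho<1$. The function $\pi-\pi_D$ vanishes to order greater than $D$ at $0$, and it is bounded by $e^{o(D)}$ on the rectangle. Schwarz's lemma gives
$$|\pi(\zeta_0)-\pi_D(\zeta_0)|\le\varrho^De^{o(D)}\to0 .$$
Thus $\pi(\zeta_0)=\pi(0)+o(1)$. ∎

### A.3 Proof of Theorem 1(b)

**Proposition 2.** Let $\Sigma_0,\Sigma_1$ be a fixed $k$-equivalent pair in Model 1, and let $\eta_0>0$. Under (2), there are two priors on covariance matrices with $p$ covariates such that:

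1. Under prior $h\in\{0,1\}$, with probability tending to one, $\Sigma$ belongs to Model 1, and $C(\Sigma)$ lies in the interior of $\mathcal C$ and within $\eta_0$ of $C(\Sigma_h)$.
2. The acceptance probabilities of any $(n,b)$-design under the two priors differ by $o(1)$, uniformly over designs.

This implies the theorem. If $\varepsilon<r_k$, choose a pair whose effects differ by more than $2\varepsilon$, and take $\eta_0$ small. An estimate with error at most $\varepsilon$ then identifies the prior. By the second property, this succeeds with average probability at most $\frac12+o(1)$.

*Proof.* **Step 1: Making the constraints strict.** Expanding block powers shows that $M_1,\dots,M_k$ determine, and are determined by,
$$\Sigma_{XX}\quad\text{and}\quad\Sigma_{XW}\Sigma_{WW}^j\Sigma_{WX},\qquad 0\le j\le k-2 .\tag{11}$$
In both models, replace $X$ by $\sqrt{1-t}\,X+\sqrt t\,X_*$. Here $t>0$ is small, and $X_*\sim N(0,C_*)$ is independent with $C_*$ in the interior of $\mathcal C$. This preserves the spectral bounds and, by (11), $k$-equivalence. It moves both conditional covariances into the interior. Then replace $\Sigma_h$ by $(1-t')\Sigma_h+t'I$ with $t'$ much smaller. We may thus assume that $\|\Sigma_h\|<\kappa$ and that $C(\Sigma_h)$ is interior.

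**Step 2: Reduction to a path.** We use the block Lanczos construction [8]. Let $J(B_1,\dots,B_{k+1})$ be the symmetric block tridiagonal matrix with blocks indexed by $0,\dots,k+1$, zero diagonal blocks, and $B_j$ in position $(j,j-1)$. We claim that there are $q\times q$ matrices $B_1,\dots,B_k,B^{(0)},B^{(1)}$ such that $J_h=J(B_1,\dots,B_k,B^{(h)})$ satisfies
$$\|J_h\|^2<\kappa-1,\qquad\big((I+J_h^2)^{-1}\big)_{00}=C(\Sigma_h)^{-1}.\tag{12}$$

To see this, set
$$Y_h=\begin{pmatrix}0&(\Sigma_h-I)^{1/2}\\(\Sigma_h-I)^{1/2}&0\end{pmatrix},$$
and let $E$ map into the first summand. Orthogonalize the column spaces of $E,Y_hE,Y_h^2E,\dots$ successively. The resulting spaces have dimension at most $q$ and lie alternately in the two summands. On their sum, $Y_h$ is block tridiagonal with zero diagonal. Pad its blocks $B_{h,j}$ with zeros to size $q\times q$.

By $k$-equivalence, the Gram matrix of $E,Y_hE,\dots,Y_h^kE$ does not depend on $h$. We can therefore choose the bases so that $B_{0,j}=B_{1,j}=:B_j$ for $j\le k$.

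Let $\Gamma_j$ be the leading block of $(I-\mathrm iY)^{-1}$, where $Y$ is the part of the tridiagonal matrix from block $j$ onwards. Schur complements give
$$\Gamma_j=(I+B_{h,j+1}^\top\Gamma_{j+1}B_{h,j+1})^{-1},$$
so $0\prec\Gamma_j\preceq I$. Also $\Gamma_0=E^\top(I+Y_h^2)^{-1}E=C(\Sigma_h)^{-1}$, because odd functions of $Y_h$ have zero leading block. Cut the path after block $k+1$ and put $B^{(h)}=\Gamma_{k+1}^{1/2}B_{h,k+1}$. The recursion shows that $\Gamma_0$ is unchanged. The norm does not increase, since we have taken a principal submatrix and multiplied it on both sides by a contraction. This proves (12).

**Step 3: The priors.** Fix small constants $\vartheta,\eta>0$. Put $d_0=1$ and $d_j=\lfloor\vartheta^{k+2-j}p\rfloor$ for $1\le j\le k+1$. Layer $j$ is the space $\mathbb R^q\otimes\mathbb R^{d_j}$, and we take two copies of layer $k+1$, indexed by $h$. Use $G_2,\dots,G_k,g,v_k$ from A.2, and two independent copies $G^{(0)},G^{(1)}$ of $G_{k+1}$. Define a symmetric matrix $\mathbf J$ by the following blocks and their transposes:

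- $B_1\otimes e_1$ from layer $0$ to layer $1$;
- $B_j\otimes G_j/\sqrt{d_j}$ from layer $j-1$ to layer $j$, for $2\le j\le k$;
- $\eta B^{(h)}\otimes G^{(h)}/\sqrt{d_{k+1}}$ from layer $k$ to copy $h$ of layer $k+1$.

Let $\Xi$ be the part of $\mathbf J$ that maps odd layers to even layers, and put $\Sigma=I+\Xi\Xi^\top$. Layer $0$ represents $X$, and the other even layers represent covariates. For small $\vartheta$ the total dimension is at most $p$. We add independent standard normal covariates until there are exactly $p$.

This defines a *reference prior*. Prior $h$ is obtained from it by replacing $G^{(h)}$ with $G^{(h)}+\eta^{-1}gv_k^\top$.

By (F1), with probability tending to one, each $G_j/\sqrt{d_j}$ is within $O(\sqrt\vartheta)$ of an isometry $U_j$. Likewise, $g/\sqrt{d_{k+1}}$ is within $o(1)$ of a unit vector $u_{k+1}$. Put $u_0=1$, $u_1=e_1$ and $u_j=U_ju_{j-1}$ for $2\le j\le k$. Under prior $h$, the matrix $\mathbf J$ is then within $O(\eta+\sqrt\vartheta)$ in operator norm of the matrix with blocks
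$$B_1\otimes e_1,\qquad B_j\otimes U_j,\qquad B^{(h)}\otimes u_{k+1}u_k^\top,$$
and no connection to the other copy of the last layer.

This last matrix acts as $J_h$ on the invariant subspace $\bigoplus_j\mathbb R^q\otimes u_j$. Extend the $u_j$ successively to orthonormal bases, mapping each basis forward by the next $U_j$. On the orthogonal complement, the matrix is then a direct sum of principal submatrices of $J_h$ and zeros. Its norm is therefore $\|J_h\|$.

We have $\|\Sigma\|=1+\|\mathbf J\|^2$ and $C(\Sigma)^{-1}=((I+\mathbf J^2)^{-1})_{00}$. For small $\eta$ and $\vartheta$, the first property follows from (12).

**Step 4: Reduction to Proposition 1.** Number the units in order of first use, so that there are at most $b\le p^2$ of them. Generate unit $t$ as $\Xi Z_t+\xi_t$, with independent standard Gaussian vectors $Z_t$ and $\xi_t$.

To compare prior $h$ with the reference prior, condition on all $Z_t$ and on $G^{(1-h)}$, and let $G^{(h)}$ play the role of $G_{k+1}$. After a known number is subtracted, each measurement is either pure noise or a query $z_e\cdot\gamma_i+\xi_e$ as in A.2. A site corresponds to $q$ covariates, so it receives at most $qn$ queries. At a given site, $z_e$ is the image of $Z_t/\sqrt p$ under one of $q$ fixed linear maps of bounded norm.

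By (F1), a union bound, and $n_0\log p=o(p)$, with probability $1-o(1)$ every set $\mathcal T$ of at most $n_0$ units satisfies $\|\sum_{t\in\mathcal T}Z_tZ_t^\top\|\le9p$. With probability $1-o(1)$, all entries of all $Z_t$ are also at most $\log p$ in modulus. On these events (Z) holds.

Proposition 1 with $\zeta_0=1/\eta$ now shows that the acceptance probabilities under prior $h$ and under the reference prior differ by $o(1)$. The triangle inequality gives the second property. ∎

### A.4 Proof of Theorem 2

Write $\delta=\delta_k$, and define a polynomial $P$ of degree $k$ by
$$1-xP(x)=\delta\,T_{k+1}\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).$$

*Upper bounds.* We have $(1-\delta)\Sigma^{-1}\preceq P(\Sigma)\preceq(1+\delta)\Sigma^{-1}$, and $P(\Sigma)_{XX}$ is determined by $M_1,\dots,M_k$. The conditional covariances of a $k$-equivalent pair therefore satisfy
$$\chi^{-1}C_0\preceq C_1\preceq\chi C_0,\qquad\chi=\frac{1+\delta}{1-\delta}.$$
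Thus $\|C_0-C_1\|=O(\delta)$, which gives the upper bound in (b).

For (a) we need a form of Wielandt's inequality [3], which we verify directly. The path $C_t=C_0^{1/2}(C_0^{-1/2}C_1C_0^{-1/2})^tC_0^{1/2}$ satisfies $\pm\dot C_t\preceq(\log\chi)C_t$. At a given $t$, rescale the coordinates so that $C_t$ has unit diagonal, and let $u_\pm=e_1\pm e_3$. Differentiation gives
$$\frac{d}{dt}\operatorname{artanh}\rho=\frac12\Big(\frac{u_+^\top\dot C_tu_+}{u_+^\top C_tu_+}-\frac{u_-^\top\dot C_tu_-}{u_-^\top C_tu_-}\Big).$$
So $\operatorname{artanh}\rho$ changes by at most $\log\chi=2\operatorname{artanh}\delta$ along the path. Hence $\rho$ changes by at most $2\delta$.

*Lower bounds.* Let $x_0<\dots<x_{k+1}$ be the points of $[1,\kappa]$ at which $1-xP(x)$ takes the alternating values $\pm\delta$. The weights $w_j=\prod_{l\ne j}(x_j-x_l)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $k$. Their positive and negative parts, after normalization, are thus probability measures $\nu_\pm$ with the same first $k$ moments. Moreover,
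$$\Big|\sum_j\frac{w_j}{x_j}\Big|=\Big|\sum_jw_j\frac{1-x_jP(x_j)}{x_j}\Big|=\delta\sum_j\frac{|w_j|}{x_j}.$$

Let $Y_\pm$ be the first coordinate of a Gaussian vector whose covariance has eigenvalues $x_j$ and spectral measure $\nu_\pm$ at that coordinate. Regard the other coordinates as covariates. The two models are $k$-equivalent. By the last display, their conditional variances $s_\pm=(\int x^{-1}d\nu_\pm)^{-1}\in[1,\kappa]$ satisfy
$$|s_+-s_-|=\delta(s_++s_-)\ge2\delta .$$

For (a), take the two vectors independent, and put $X_1=(Y_++Y_-)/\sqrt2$ and $X_3=(Y_+-Y_-)/\sqrt2$. Let $X_2$ be independent standard normal. Then $|\rho|=\delta$. Exchanging $Y_+$ and $Y_-$ gives a $k$-equivalent model with the opposite sign. Hence $r_k\ge\delta$.

For (b), choose an interior point $C_*$ and a unit vector $u$ such that the derivative of $\tau$ at $C_*$ in direction $uu^\top$ is non-zero. For a small fixed $t>0$, put $O_t=(I-tuu^\top)^{1/2}$ and
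$$X=\sqrt t\,Y_\pm u+O_tX_*,$$
with independent $X_*\sim N(0,C_*)$. The two joint covariances have spectrum in $[1,\kappa]$, and they are $k$-equivalent by (11). Their conditional covariances are $ts_\pm uu^\top+O_tC_*O_t$. These are within $O(t)$ of $C_*$, uniformly in $k$. By the mean value theorem, the two effects differ by at least a constant times $\delta$. ∎

### A.5 Proofs of the Corollaries

*Corollary 1.* A design with budget $B$ uses at most $B/c$ units and at most $\min(B,(p+q)B/c)$ measurements. Up to logarithmic factors, Theorem 1(b) therefore forces each of
$$B^kp,\qquad B^{k+1}/c,\qquad(B/c)^{k+1}p^k$$
to be at least $p^{2k}$. These are the three lower bounds in the table.

Conversely, let $m=\min(p,\max(c,p^{1-1/k}))$. Then $(p^2/m)^{k/(k+1)}\le p$. Take $n$ to be this number times a large power of $\log p$, and take $b=nm$. Condition (1) holds, and the cost $(c+m)n$ has the stated order. For complete samples, apply both parts of Theorem 1 with $b=n(p+q)$. ∎

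*Corollary 2.* By Theorem 2(b), the integer $k$ with $r_{k+1}<\varepsilon<r_k$ is
$$k=\log(1/\varepsilon)\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}+O(1).$$
Insert this into the exponent $2-1/k$. For the last statement, choose $k>1/\gamma$. Then (2) holds and $r_k>0$. ∎

*Corollary 3.* For (a), estimate $\rho$ to an accuracy strictly between $\delta_{k+1}$ and $\varepsilon$, and reject if the estimate is positive. For (b), apply Proposition 2 to the pair with $\rho=\pm\delta_k$ from A.4. For small $\eta_0$, the two priors concentrate on $H_0$ and $H_A$, and both have $C_{12}>0$ with probability tending to one. ∎
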